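# Beyond Unique Localizability: Polynomial–Time Localization of Highly Connected Networks with Random Node Positions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Network localization is NP–hard, and its standard semidefinite programming (SDP) relaxation is exact only on uniquely localizable instances. Ji et al. asked whether other polynomial–time methods can do better, and tested a non–convex one on networks whose nodes are placed at random after the graph is fixed. In this paper, we prove a recovery guarantee for that placement model. Fix the dimension $d$, and let $G$ be *any* $k$–connected graph with $n$ nodes and maximum degree at most $\Delta$, where $k\ge C_d\log\log\Delta$. Suppose that the nodes are independent and uniform on a grid in the cube, with at least $n^2$ bits per coordinate, and that the edge lengths are exact. We give a randomized polynomial–time algorithm that recovers the positions up to congruence with probability at least $1-1/n$. In contrast, there are graphs of every connectivity up to $c_d\log n/\log\log n$ on which the Biswas–Ye relaxation and its trace regularization fail with high probability. The algorithm alternates between a convex relaxation and non–convex subproblems in $O(\log n)$ variables. Its analysis rests on a new counting bound for polymatroids.**

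## I. Introduction

The positions of the nodes in a wireless network must often be inferred from the distances between neighbors. Two questions arise: whether the measurements determine the positions, and whether the positions can be computed efficiently. For the first, connectivity suffices. Building on Lovász and Yemini [2], Jackson and Jordán [3] showed that every 6–connected graph is generically globally rigid in the plane. Villányi [4] showed the same for $d(d+1)$–connected graphs in $\mathbb R^d$. These theorems do not provide a localization algorithm, and the problem is NP–hard in general [5].

The usual approach to the second question is the SDP relaxation of Biswas and Ye [6], possibly with trace regularization [7]. The relaxation determines the positions precisely when the instance is uniquely localizable, meaning that it has no other realization in any dimension [8]. Ji, Sze, Zhou, So and Ye [1] asked whether other polynomial–time methods can perform better. They showed how to approximate a critical point of a Schatten quasi–norm regularization in polynomial time. In simulations on globally rigid graphs placed at random in a square, their method often succeeded where the convex ones failed. However, their recovery guarantees cover only instances that the convex relaxations already solve.

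Other guarantees require special graphs, such as trilateration graphs [9], squares of $(d+1)$–connected graphs [10], random geometric graphs [11], or graphs with at least order $n\log n$ random edges [12], [13]. For an arbitrary generically globally rigid graph, the SDP is exact on some open set of configurations [14], but that set need not be typical. The closest result to ours is that of Connelly, Gortler and Theran [15]. They localize arbitrary 3–connected graphs at random high–precision positions *on the line*, using lattice reduction. To the best of our knowledge, no analogous result is known for arbitrary bounded–degree graphs when $d\ge2$.

In this paper, we obtain such a result in every fixed dimension. For exact measurements and uniformly random high–precision positions in a cube, connectivity $C_d\log\log\Delta$ suffices for polynomial–time localization (Theorem 1). Thus a constant connectivity $k$ covers all degrees up to a doubly exponential function of $k$, and connectivity $C_d\log\log n$ covers all graphs. No expansion or randomness of the graph is assumed. We also show that the two standard SDP approaches can fail at connectivity of order $\log n/\log\log n$ (Theorem 2).

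Our algorithm is different from that of [1]. It organizes the measurements into small *tests*. A convex relaxation leaves a prescribed set of $b$ tests unsolved with probability at most $\zeta^b$, where $\zeta$ is a small constant. The difficulty is the union bound. Counts in the style of Karger [16] give $n^{O(b/k)}$ candidate sets, which would require $k$ of order $\log n$. We show that solving polynomially many non–convex subproblems, each in $O(\log n)$ variables, leaves only $C^b$ candidates. The subproblems are chosen by simulation from the graph alone.

Several ingredients come from earlier work. Easo, Severo and Tassion [17] deduce a count of cutsets from a percolation statement, and we use the same idea. Our choice of subproblems combines an entropy coupling [18], [19] with the resampling proof of the spread lemma [20], [21]. Our relaxation ties local distributions to one moment matrix, as in [22]. Corners of the region also serve as landmarks in [23].

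Section II sets up the model. Section III describes the algorithm and bounds its running time, and Section IV proves that it succeeds. Section V treats the SDP relaxations, and Section VI concludes.

## II. Preliminaries

Fix $d\ge2$. Unspecified constants depend only on $d$, and $n$ is assumed to exceed such a constant. Norms are Euclidean or Frobenius. Let $\Omega=[-1,1]^d$, and let $\Gamma$ be its symmetry group, which consists of the signed permutations.

Let $G=(V,E)$ have $n$ nodes, and let $N\ge2^{n^2}$ be an integer. The positions $x_v$ are independent and uniform on $\Omega\cap N^{-1}\mathbb Z^d$. Given $G$, $N$ and the squared edge lengths, we wish to compute all squared distances. These determine $x$ up to congruence. The algorithm maintains a *known graph* $\mathcal K\supseteq G$ of pairs whose distances have been determined.

A function on $V$ is *affine on* $X\subseteq V$ if it agrees there with an affine function of $x_u$. Let $\mathcal A$ be a family of node sets of size at least $d+2$, with repetitions allowed. Write $V(\mathcal A)$ for their union, and $\mathcal V(\mathcal A)\subseteq\mathbb R^V$ for the functions that are affine on each of them. For $j\in\{d+1,d+2\}$, put

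$$\varrho_j(\mathcal A)=\min\sum_i\big(|V(\mathcal A_i)|-j\big),$$

where the minimum is over partitions of $\mathcal A$ into nonempty subfamilies. This is a Dilworth truncation, so it is monotone, submodular and computable in polynomial time [24, Ch. 48].

For generic $x$, consider the equations $f(u)=a_X(x_u)$, $u\in X\in\mathcal A$, in the unknown values $f(u)$ and affine functions $a_X$. By Whiteley's theorem [25], a set of these equations is independent iff every nonempty subset involving $v$ nodes and $h$ sets has at most $v+(d+1)(h-1)$ elements. The rank form of this criterion is

$$\dim\mathcal V(\mathcal A)=n-\varrho_{d+1}(\mathcal A).\tag{1}$$

**Proposition 1.** *With probability at least $1-n^{-3}$, the configuration is in* general position: *no $d+1$ points lie on a hyperplane, no $\binom{d+2}2$ points lie on a quadric, and (1) holds for every $\mathcal A$.*

*Proof:* The first two conditions ask that polynomially many determinants be nonzero. Given the first, $\mathcal V(\mathcal A)$ is defined by affine dependencies of $(d+2)$–sets, whose coefficients have degree $d$ in $x$. Hence (1) holds if every generically independent set of such dependencies remains independent. There are $n^{O(n)}$ such sets, each with a nonzero minor of degree at most $dn$. The Schwartz–Zippel lemma bounds the failure probability by $n^{O(n)}/N$. ∎

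A set $X$ is *tight* for $\mathcal A$ if $X=V(\mathcal A')$ for a nonempty subfamily with $\varrho_{d+1}(\mathcal A')=|X|-d-1$. Every part of an optimal partition for $\varrho_{d+1}$ gives a tight set. By (1), every function in $\mathcal V(\mathcal A)$ is affine on every tight set. We call a graph *closed* if every tight set of a family of its cliques is a clique.

Set

$$q=(d+2)^2,\quad \kappa=2d^2(d+1)(d+3),\quad K=8\kappa|\Gamma|,\quad \Lambda=576qK.$$

A further constant $m$ will be fixed in Proposition 12.

**Definition 1.** *A* test system *in $\mathcal K$ consists of a nonempty set $T$ of nodes, called* probes, *a* base *$F_t$ of $q$ neighbors of each $t\in T$, and a family $\mathcal G$ of disjoint cliques of size at least $q$. No base contains a probe. For $A,P\subseteq T$, put*

$$\mathcal A(A)=\mathcal G\cup\{F_t:t\in A\},\qquad r(A)=\varrho_{d+2}(\mathcal A(A))-\varrho_{d+2}(\mathcal G),$$

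*and $r(P\mid A)=r(A\cup P)-r(A)$. We require the following:*

- *(T1) $r(U\mid T\setminus U)\le|U|/K$ for all $U\subseteq T$.*
- *(T2) Every node lies in at most $\Lambda$ bases.*
- *(T3) For every set $U$ of probes and base nodes, $\mathcal K$ has $m|U|$ disjoint edges $ww'$ with $w$ adjacent to a node of $U$.*
- *(T4) No base is a clique.*

We identify $t$ with the *test* on the nodes $\{t\}\cup F_t$. It is *solved* once $F_t$ becomes a known clique. The function $r$ is an integer polymatroid rank function with $r(\{t\})\le q$. Call $P$ *free over* $A$ if no base of $P$ lies within a tight set of $\mathcal A(A)$.

**Proposition 2.** *If $P$ is free over $A$, then $\bigcup_{t\in P}F_t$ can be partitioned into at most $(d+3)r(P\mid A)$ pieces. Each piece is a single node or lies within a tight set of $\mathcal A(A)$. The partition does not depend on $x$.*

*Proof:* Take an optimal partition of $\mathcal A(A\cup P)$ for $\varrho_{d+2}$, and let $\mathcal B$ be one of its parts. Partition $\mathcal B\cap\mathcal A(A)$ optimally for $\varrho_{d+1}$, obtaining tight sets $X_1,\dots,X_j$. Let $f$ be the number of nodes of $V(\mathcal B)$ outside them, and put

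$$\delta_{\mathcal B}=|V(\mathcal B)|-d-2-\sum_i(|X_i|-d-2).$$

By the definition of $\varrho_{d+2}$, we have $\sum_{\mathcal B}\delta_{\mathcal B}\le r(P\mid A)$.

If $j=0$, then $\delta_{\mathcal B}=f-d-2\ge1$. If $j\ge1$, then optimality gives $\sum_i(|X_i|-d-1)\le|\bigcup_iX_i|-d-1$, so $\delta_{\mathcal B}\ge f+j-1\ge0$. When $\mathcal B$ contains a base of $P$, freeness gives $f+j\ge2$. For such parts, therefore, $\delta_{\mathcal B}\ge1$ and $f+j\le(d+3)\delta_{\mathcal B}$. Their tight sets and remaining nodes cover the bases of $P$. ∎

## III. A Localization Algorithm and Its Complexity Analysis

### A. Three Deduction Rules

In general position, each of the following rules records only true distances.

**Rule 1 (linear).** Compute the affine dependency of each known $(d+2)$–clique from its distances. Let $\mathcal V$ be the space of functions satisfying all these dependencies. For each $(d+1)$–clique $Y$, collect the nodes $u$ such that every function in $\mathcal V$ is affine on $Y\cup\{u\}$. Linear algebra gives their barycentric coordinates relative to $Y$, and hence all distances among them; cf. [10].

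By (1), the pairs added depend only on the known graph. Repeating the rule makes that graph closed.

**Rule 2 (convex).** For $y\in\mathbb R^d$, let $\psi(y)$ list the absolute values of its coordinates in increasing order. A *local realization* on $X\subseteq V$ is a $y\in\Omega^X$ satisfying all known distances within $X$. Put

$$\phi(y)=\Big(1;\ \big(\psi(y_u);\|y_u\|^2\big)_{u\in X}\Big).$$

Let $\mathcal P_X$ be the convex hull of the points $\big(\phi(y)\phi(y)^T,(\|y_u-y_v\|^2)_{u,v\in X}\big)$ over local realizations.

Consider pairs $(M,\lambda)$, where $M$ is symmetric of order $1+(d+1)n$ and $\lambda$ is indexed by pairs of nodes. Set $\ell=(q+1)(d+2)(2^{d+1}+1)$, and define $\mathcal F(\tau)$ by

$$M+\tau I\succeq0,\qquad \operatorname{dist}\big((M,\lambda)|_X,\mathcal P_X\big)\le\tau\quad\text{for }|X|\le\ell.$$

We take $\tau=N^{-C_1}$ for a large constant $C_1$.

The bounded convex set $\mathcal F(\tau)$ contains the ball of radius $\tau$ about the true pair $(M^*,\lambda^*)$. Linear optimization over $\mathcal P_X$ is a semialgebraic problem in a bounded number of variables, so it can be approximated in polynomial time [26]. For each pair $u,v$, the equivalence of weak optimization and weak separation [27, Ch. 4] then gives two points of $\mathcal F(2\tau)$ with

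$$\lambda^-_{uv}-\tau\le\lambda^*_{uv}\le\lambda^+_{uv}+\tau.$$

If $\lambda^+_{uv}-\lambda^-_{uv}\le N^{-2}/4$, record the unique multiple of $N^{-2}$ in this interval. If nothing is recorded, then some point of $\mathcal F(2\tau)$ satisfies

$$|\lambda_{uv}-\lambda^*_{uv}|\ge N^{-2}/8.\tag{2}$$

**Rule 3 (non–convex).** Given $O(\log n)$ tests, let $X$ be the set of their nodes. Consider the $y\in(\mathbb R^d)^X$ that satisfy the known distances in $X$ and whose coordinates are restrictions of functions in $\mathcal V$. Record every squared distance that is constant on this set.

The constraints can be combined into one quartic equation in $O(\log n)$ variables. Feasibility with one further quadratic inequality can be decided in time singly exponential in the number of variables [26]. Bisection over the multiples of $N^{-2}$ therefore implements the rule in polynomial time.

### B. Constructing a Test System

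We need an algorithmic form of the theorem of Janzer and Sudakov [28] on almost regular subgraphs. The Appendix gives a constructive version of their argument.

**Proposition 3.** *For every integer $D\ge2$ there is a $c(D)$ with the following property. In any loopless multigraph with maximum degree at most $\Delta$, where $\Delta\ge16$, and average degree at least $c(D)\log\log\Delta$, one can find in randomized polynomial time a nonempty bipartite subgraph with all degrees in $[D,36D]$.*

**Proposition 4.** *Let $G$ be $k$–connected with maximum degree at most $\Delta$, where $\Delta\ge16$. Suppose that $k/\log\log\Delta$ is large enough in terms of $d$ and $m$. Then a test system can be found in randomized polynomial time in every closed, non–complete graph $\mathcal K\supseteq G$ on $V$.*

*Proof:* Put $m'=228m$, $\chi=36m'^2+1$ and $D_0=16qK$. Choose $D$ large in terms of these, and put $k'=36Dq(m'+1)$.

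*Step 1: Grouping the nodes.* A *body* is a maximal clique of $\mathcal K$ with more than $q$ nodes. By closedness, it consists of any $d+1$ of its nodes and their common neighbors, so the bodies can be listed. A *hinge* is a node in two or more bodies. Let $E'$ be the set of edges of $G$ that lie in no body. Suppose that there are $n_1$ bodies, and $n_0$ nodes in no body.

By closedness and maximality, an optimal partition of the bodies for $\varrho_{d+1}$ keeps them all separate. Hence

$$\sum_Q|Q|-\Big|\bigcup_QQ\Big|\le(d+1)n_1.$$

There are thus at most $(d+1)n_1$ hinges, and at least half of the bodies contain at most $4(d+1)$ of them. Let $Q$ be such a body, and let $Q^\circ\ne\emptyset$ be its set of non–hinge nodes. Deleting the hinges of $Q$ leaves $G$ at least $k/2$–connected. So at least $k/2$ edges join $Q^\circ$ to $V\setminus Q$, and all lie in $E'$. Consequently,

$$|E'|\ge\max\{n_1k/8,\ n_0k/2\}>0.\tag{3}$$

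For each body with $|Q^\circ|\ge k'$, let $a$ be the number of nodes of $Q^\circ$ that meet $E'$. Split $Q^\circ$ into $\max\{1,\lfloor a/k\rfloor\}$ *blocks*, each with at least $k'$ nodes, of which at most $2k$ meet $E'$. All remaining nodes of $V$ are *singletons*. Blocks and singletons are called *groups*. By (3), the number of groups is at most

$$n_0+(d+1+k')n_1+2|E'|/k=O(k'|E'|/k).$$

Thus $E'$ forms a loopless multigraph on the groups, with average degree at least a constant times $k/k'$ and maximum degree at most $2\Delta^2$. Proposition 3 gives a bipartite subgraph $H$ with degrees in $[D,36D]$.

*Step 2: Reserving neighbors.* For $j\le D$, each singleton of $H$ can choose $j$ of its edges so that each group receives at most $36j$ chosen edges. Indeed, spreading each choice uniformly is a fractional solution, and flows are integral.

With $j=m'$, this gives each singleton $u$ a set $Z(u)$ of $m'$ neighbors. With $j=1$, it gives each singleton $w$ a neighbor $w'$. For $w$ in a block of $H$, let $w'$ be its successor in a cyclic order of the block. The map $w\mapsto w'$ is at most 37–to–one.

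Color the groups with $\chi$ colors so that singletons of the same color have disjoint sets $Z(u)$. By averaging, one color class on each side of $H$ induces a subgraph $H'$ with $g$ groups and $e\ge h^2g/2$ edges, where $h=\sqrt{D/\chi}$. Call a node *heavy* if it meets at least $h$ edges of $H'$.

*Step 3: Choosing the tests.* There are two cases.

Case 1: At least half of the edges of $H'$ join two heavy nodes. These edges form a graph on nodes with average degree at least $h/2$ and maximum degree at most $36D$. Proposition 3 gives a bipartite subgraph with degrees in $[D_0,36D_0]$ and sides $X,Y$, where $|X|\ge|Y|$.

Keep each node of $Y$ with probability $1/(4K)$, and call the kept set $Y'$. The probes are the nodes of $X$ with at least $q$ neighbors in $Y'$, and $q$ such neighbors form the base. Each node of $X$ qualifies with probability at least $1/2$. So $|T|-K|Y'|$ has mean at least $|X|/4$, and it is positive with probability at least $1/4$. With $\mathcal G=\emptyset$, this gives $r(T)\le|Y'|\le|T|/K$.

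Case 2: Otherwise, the edges of $H'$ have at least $e/(2h)\ge hg/4$ distinct ends. At least $(h/8-1/2)g$ of them are block nodes on the same side. Keep one edge at each of these nodes. The resulting multigraph on groups has average degree at least $h/4-1$, so Proposition 3 gives a subgraph with degrees in $[D_0,36D_0]$.

Each of its edges $tu$, where $t$ is the selected block node, gives a probe $t$. The base consists of $u$ and $q-1$ nodes of the block of $t$ that meet no edge of $H$ and serve no other probe. Let $\mathcal G$ be the blocks of this subgraph. Since it has at most $2|T|/D_0$ groups,

$$r(T)\le2(d+2)|T|/D_0\le|T|/K.$$

*Step 4: Verification.* Property (T2) holds because $\Lambda=36D_0$. Each test contains an edge of $E'$, which gives (T4).

A block contains at most $36Dq$ test nodes. Give them disjoint sets $Z(u)$, each of $m'$ other nodes of the block. Every node now lies in $Z(u)$ for at most three test nodes $u$. A set $U$ of test nodes therefore yields at least $m'|U|/3$ pairs $(w,w')$. Each pair meets at most 76 pairs, so a greedy choice gives (T3).

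Finally, while some $U$ violates (T1), delete it from $T$. Such a set can be found by submodular minimization. Since $r(T\setminus U)<|T\setminus U|/K$, the remaining set is nonempty and still satisfies $r(T)\le|T|/K$. ∎

### C. Choosing the Non–Convex Subproblems

This subsection uses only the polymatroid $r$ and (T1). A *list* $\mathcal L$ is a family of subsets of $T$ that contains the singletons and is closed under taking subsets.

A nonempty $P\subseteq T\setminus A$ is *$a$–dense over $A$* if $r(P\mid A)\le|P|/a$. If $P$ is inclusion–minimal with this property, then

$$r\big(U\mid A\cup(P\setminus U)\big)\le|U|/a\quad\text{for all }U\subseteq P.\tag{4}$$

Call $A$ *$a$–stable* if no member of $\mathcal L$ is $a$–dense over it. Repeatedly adding minimal dense members of $\mathcal L$ to $A$ produces a stable set $\operatorname{cl}_a(A)$. By (4) and submodularity, each added set lies in every stable superset of $A$. Thus $\operatorname{cl}_a(A)$ is the smallest stable superset, and it is monotone in $A$ and in $\mathcal L$.

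Our goal is a list for which stable sets are scarce. Put $\eta=1/50$. A *$p$–random* set contains each element independently with probability $p$.

**Proposition 5.** *Let $|J|\le n$. Let $\mathcal E$ be an event, decidable in polynomial time, that has probability at least $1/(4n)$ for an $\eta$–random subset of $J$. Let $\mu$ be the law of that subset conditioned on $\mathcal E$. With failure probability at most $2^{-n}$, one can compute in polynomial time a subset–closed family $\mathcal L'$ of $n^{O(1)}$ sets of size $O(\log n)$ with the following property. There is a coupling of $B'\sim\mu$ and a $\rho$–random $U\subseteq J$ such that*

$$\Pr(B'\setminus U\in\mathcal L')\ge0.9.$$

*Here $\rho\le0.1$ and the implied constants are absolute.*

*Proof:* Order $J$. For $B\sim\mu$, let $p_i$ be the probability that $i\in B$ given the earlier coordinates. By the chain rule, the expected relative entropies of Bernoulli$(p_i)$ with respect to Bernoulli$(\eta)$ sum to at most $\log(4n)$. Put $L=25\eta^{-2}\log(4n)$. By Pinsker's and Markov's inequalities, with probability at least $0.98$ there are at most $L$ indices with $p_i\ge2\eta$. In that case let $Q=\{i:p_i>3\eta\}$, and otherwise let $Q=\emptyset$.

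Generate $B$ by comparing each $p_i$ with an independent uniform variable. Comparing the same variables with $3\eta$ gives a $3\eta$–random set $W$. Then $B\subseteq W\cup Q$ with probability at least $0.98$.

Take further independent $\eta$–random sets $W_1,W_2$, and put

$$W^+=W\cup W_1,\qquad Z=W_2\cup Q,\qquad U=W^+\cup W_2.$$

Let $(B',Q',W')$ be a conditionally independent copy of $(B,Q,W)$ given $(W^+,Z)$. Then $B'\sim\mu$, $W'\subseteq W^+$ and $Q'\subseteq Z$. Hence

$$B'\setminus U\subseteq Q\cap Q'\tag{5}$$

with probability at least $0.98$.

Write $\pi_X=\Pr(X\subseteq Q)$. We show that $\pi_{Q\cap Q'}$ is rarely small. Given $W^+$, the density of $Z$ relative to the $\eta$–random law is

$$h(z)=\mathbb E\big[\eta^{-|Q|}\mathbf 1_{Q\subseteq z}\mid W^+\big].$$

We have $\Pr(h(Z)<0.02)\le0.02$. When $h(Z)\ge0.02$, Bayes' rule gives

$$\Pr(X\subseteq Q'\mid W^+,Z)\le50\eta^{-L}\Pr(X\subseteq Q\mid W^+).$$

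It follows that

$$\Pr\big(Q\cap Q'=X,\ h(Z)\ge0.02\big)\le50\eta^{-L}\,\mathbb E\big[\Pr(X\subseteq Q\mid W^+)^2\big].$$

Put $g(W)=\Pr(X\subseteq Q\mid W)\in[0,1]$. The last expectation equals $\mathbb E[g(W)g(W'')]$, where $W''$ is a conditionally independent copy of $W$ given $W^+$. The coordinate pairs of $(W,W'')$ are independent, with a fixed correlation in $(0,1)$. By hypercontractivity on the biased cube [30, Ch. 10], this expectation is at most $\|g\|_s^2$ for an absolute $s\in(1,2)$. It is therefore at most $\pi_X^{1+c}$, where $c=2/s-1>0$. Since $\sum_X\pi_X\le2^L$,

$$\Pr(\pi_{Q\cap Q'}<\theta)\le0.02+50(2/\eta)^L\theta^c\le0.04$$

for a suitable $\theta=n^{-O(1)}$. By (5), it suffices that $\mathcal L'$ contain every $X$ with $\pi_X\ge\theta$.

To find these sets, sample $B\sim\mu$ and estimate each $p_i$ with error less than $\eta/2$, using rejection sampling throughout. If at most $L$ estimates reach $2.5\eta$, output all subsets of those indices. Outside an event of $\mu$–probability $\theta/2$, every prefix of $B$ gives $\mathcal E$ conditional probability at least $\theta/(8n^2)$. So a trial with a polynomial time limit outputs any given $X$ with $\pi_X\ge\theta$ with probability at least $\theta/4$. Repeat it $\lceil n^2/\theta\rceil$ times. ∎

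**Proposition 6.** *With failure probability at most $n^{-4}$, one can compute in polynomial time a list of sets of size $O(\log n)$ such that an $\eta$–random $B\subseteq T$ satisfies*

$$\Pr\big(\operatorname{cl}_{2\kappa}(T\setminus B)=T\big)\ge1/2.$$

*Proof:* Put $S(B)=T\setminus\operatorname{cl}_{2\kappa}(T\setminus B)\subseteq B$, and let $B_J$ be an $\eta$–random subset of $J$. Start with $J=T$ and the smallest list. In each round, estimate $\Pr(t\in S(B_J))$ to within $1/(8n)$ for every $t\in J$.

- If some estimate is below $3/(8n)$, delete that $t$ from $J$.
- Otherwise, apply Proposition 5 to each event $\mathcal E_t=\{B\subseteq J:t\in S(B)\}$, and add all the resulting families to the list.

Stop when $J=\emptyset$.

If $t\notin S(B)$, then $S(B\setminus\{t\})=S(B)$. Enlarging the list only shrinks $S(B)$. Thus, for the final list, each deletion lowered $\Pr(S(B_J)\ne\emptyset)$ by at most $1/(2n)$. The output therefore has the required property.

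To bound the number of rounds, we claim that every enlargement changes $S(B_J)$ with conditional probability at least $0.1$ given some $\mathcal E_t$. Each enlargement then lowers $\mathbb E|S(B_J)|$ by at least $1/(40n)$. Hence there are at most $40n^2$ enlargements, each adding $n^{O(1)}$ sets.

Suppose that the claim fails. Call $t\in J$ *reachable from* $U$ if $t\in S_t\subseteq J$ for some $S_t$ such that $T\setminus S_t$ is $2\kappa$–stable for the new list and $S_t\setminus U$ belongs to that list. Take $S_t=S(B')$ in Proposition 5. This shows that every $t$ is reachable from a $\rho$–random $U$ with probability at least $0.8$. So some $U\subseteq J$ has at least $0.7|J|$ reachable elements outside it.

Add their sets $S_t$ to $U$ one at a time, and track the monotone function $f(U)=r(U\mid T\setminus U)$. The new elements at each step form a member $P$ of the list. By submodularity and stability, $f$ increases by

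$$r\big(P\mid T\setminus(U\cup P)\big)\ge r(P\mid T\setminus S_t)\ge|P|/(2\kappa).$$

Therefore $f(J)\ge0.7|J|/(2\kappa)>|J|/K$, contradicting (T1). ∎

The list of Proposition 6 gives the counting bound that we need.

**Proposition 7.** *For every $b\ge1$, at most $C_0^b$ sets $A$ with $|T\setminus A|=b$ are $\kappa$–stable, where $C_0=4^{\kappa q+1}/\eta$.*

*Proof:* Fix such an $A$, put $S=T\setminus A$, and let $B\subseteq T$ be $\eta$–random. With probability at least $1/2$, the $2\kappa$–closure of $S\cup(A\setminus B)$ is $T$. Suppose that this happens, and let $P_1,P_2,\dots$ be the minimal dense sets added. Define

$$A_0=\operatorname{cl}_\kappa(A\setminus B),\qquad U_i=P_i\setminus A_{i-1},\qquad A_i=\operatorname{cl}_\kappa(A_{i-1}\cup U_i).$$

The sets $A_i$ increase to $A$. Stability of $A_{i-1}$ and (4) give

$$r(S\mid A_{i-1})-r(S\mid A_i)\ge r(U_i\mid A_{i-1})-r(U_i\mid A_{i-1}\cup S)\ge\frac{|U_i|}{\kappa}-\frac{|U_i|}{2\kappa}.$$

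Since $r(S)\le qb$, the set $X=\bigcup_iU_i$ has at most $2\kappa qb$ elements. It depends only on $B\cap A$, and $\operatorname{cl}_\kappa((A\setminus B)\cup X)=A$.

Now let $Z$ be a $1/2$–random subset of $B$. If $Z$ contains $S$ and avoids $X$, then $\operatorname{cl}_\kappa(T\setminus Z)=A$. Hence

$$\Pr\big(\operatorname{cl}_\kappa(T\setminus Z)=A\big)\ge\tfrac12(\eta/2)^b2^{-2\kappa qb}\ge C_0^{-b}.$$

These events are disjoint for different $A$. ∎

### D. The Algorithm

Start with $\mathcal K=G$, closed under Rule 1. While $\mathcal K$ is not complete, perform the following *stage*.

1) Construct a test system and a list by Propositions 4 and 6.
2) Apply Rules 1–3 to a working copy of $\mathcal K$ until nothing changes. Rule 3 is applied to every member of the list. It is also applied to the set of unsolved tests whenever that set has at most $4\log_2n$ elements.
3) If a test remains unsolved, report failure. Otherwise, add the cliques on the bases to $\mathcal K$, close under Rule 1, and discard the working copy.

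By (T4), there are at most $n^2$ stages. Each takes time polynomial in $n$ and $\log N$. We enforce this with a time limit, which a randomized subroutine exceeds with probability at most $n^{-4}$.

Because the working copy is discarded, the sequence of graphs, test systems and lists can be computed in advance from $G$ and the algorithm's random bits. In general position, the actual run follows this sequence until its first failure. We may therefore analyze each stage with its test system and list fixed *independently of $x$*.

## IV. Localizability Analysis

Fix a stage. Let $\mathcal K^*$ be the final working graph, $A$ the set of solved tests, and $S=T\setminus A$. All failure events below are intersected with the event of general position.

### A. Two Estimates

Let $\Pi_t$ be the orthogonal projection of $\mathbb R^{F_t}$ whose kernel is the space of affine functions. For $\zeta:F_t\to\mathbb R^{d+1}$, viewed as a $q\times(d+1)$ matrix, put $\Phi_t(\zeta)=\Pi_t\zeta$. For positions $y$, define the lift

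$$\hat y_u=\big(y_u;\ \|y_u\|^2-\|x_u\|^2\big).$$

If $y$ is congruent to $x$ on a set, then $\hat y$ is affine there.

**Proposition 8.** *The following hold:*

1) *If $\|w-y_u\|=\|x_t-x_u\|$ for all $u\in F_t$, then $\Phi_t(\hat y)(-2w;1)=0$.*
2) *For $u,v\in F_t$, the error $s_{uv}=\|y_u-y_v\|^2-\|x_u-x_v\|^2$ satisfies*
$$|s_{uv}|\le N^{O(1)}\big(1+\max_{w\in F_t}\|y_w\|\big)\|\Phi_t(\hat y)\|.$$

*Proof:* The hypothesis of 1) reads

$$\|y_u\|^2-\|x_u\|^2-2\langle w,y_u\rangle=\|x_t\|^2-\|w\|^2-2\langle x_t,x_u\rangle.\tag{6}$$

The right–hand side is affine in $x_u$, which proves 1).

Similarly, column $v$ of $\Pi_ts$ equals $\Phi_t(\hat y)(-2y_v;1)$. Put $\delta=\|\Pi_ts\|$. By symmetry, $s$ is within $2\delta$ of $(I-\Pi_t)s(I-\Pi_t)$. The latter has entries $(1;x_u)^TH(1;x_v)$ for a symmetric $H$. Since $s_{uu}=0$, we get $|(1;x_u)^TH(1;x_u)|\le2\delta$ for all $u\in F_t$. These grid points lie on no quadric, so Cramer's rule gives $\|H\|\le N^{O(1)}\delta$. This proves 2). ∎

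**Proposition 9.** *Let $X_1,\dots,X_s$ be independent random variables, each with at most $R$ values. For each $i$ and each value of $X_i$, fix a condition on $\theta\in\mathbb R^p$ determined by the signs of $O(1)$ polynomials of degree $O(1)$. Suppose that for each fixed $\theta$ and $i$ the condition holds with probability at most $\beta$. If $1\le p\le s/(2d)$, then the probability that some $\theta$ satisfies all $s$ conditions is at most $(CR^{1/(2d)}\beta)^s$.*

*Proof:* The $O(sR)$ polynomials have at most $(C'sR/p)^p\le(CR^{1/(2d)})^s$ sign patterns [31]. Take a union bound over one $\theta$ from each pattern. ∎

### B. The Non–Convex Step

**Proposition 10.** *Except with probability $n^{-4}$, the set $A$ is $\kappa$–stable, and either $S=\emptyset$ or $|S|>4\log_2n$.*

*Proof:* By (T1), a nonempty $S$ is $\kappa$–dense over $A$. So if the conclusion fails, then Rule 3 was applied without effect to a set containing a minimal $\kappa$–dense set $P$ over $A$.

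The tests of $P$ are unsolved, so some solution $y$ in Rule 3 is not congruent to $x$ on one of their bases. Let $P'$ be the set of $t\in P$ for which $y$ is not affine on $F_t$. If $y$ is affine on $F_t$, then Proposition 8 gives first $\Phi_t(\hat y)=0$ and then congruence. Thus $P'\ne\emptyset$.

Put $A'=A\cup(P\setminus P')$, and extend the coordinates of $y$ to functions in $\mathcal V$. They are affine on every member of $\mathcal A(A')$, and hence on its tight sets. So $P'$ is free over $A'$. Moreover, $r(P'\mid A')\le|P'|/\kappa$ by (4). By Proposition 2, $y$ is described on the bases of $P'$ by one affine map per piece. The number of parameters is at most

$$d(d+1)(d+3)|P'|/\kappa=|P'|/(2d).$$

Now fix one of the at most $4^n$ pairs $(A',P')$, and condition on the positions of the base nodes. For each $t\in P'$, the map $y$ is not affine on $F_t$, and by (6) there are $w,c$ with

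$$\|y_u\|^2-\|x_u\|^2+2\langle x_t,x_u\rangle=2\langle w,y_u\rangle+c\quad\text{for }u\in F_t.$$

These are rank conditions on matrices of bounded size.

For fixed $y$, applying $\Pi_t$ confines $w$ to a proper affine subspace. The equations also determine $x_t$ as an affine function of $w$. Hence $x_t$ lies in a fixed hyperplane, which has probability at most $\beta=1/(2N+1)$. Proposition 9 with $R=(2N+1)^d$ bounds the total probability by $4^nC/\sqrt N\le n^{-4}$. ∎

### C. The Convex Step

We first show that the constraint $y\in\Omega^X$ approximately locates most nodes, up to $\Gamma$. Let $\Omega_\gamma$ be the set of points of $\Omega$ whose distances to the $2^d$ corners differ pairwise by at least $\gamma$. This compact set avoids the reflecting hyperplanes of $\Gamma$, which divide $\mathbb R^d$ into $|\Gamma|$ *chambers*.

A *witness* for a node $u$ and a corner $c$ is a walk $u,w,w'$ in $\mathcal K$ with $\|x_w-c\|\le\delta$ and $\|x_{w'}+c\|\le\delta$. Call $u$ *marked* if $x_u\in\Omega_\gamma$ and $u$ has a witness for every corner. For such $u$, fix one witness per corner, and define $O_u\in\Gamma$ by $x_u=O_u\psi(x_u)$. Call two nodes $u,v$ *separated* if

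$$|\langle x_u,\sigma x_v-x_v\rangle|\ge\gamma\quad\text{for all }\sigma\in\Gamma\setminus\{I\}.$$

**Proposition 11.** *For every $\gamma>0$ and every sufficiently small $\epsilon>0$, there is a $\delta>0$ such that the following hold. Let $y$ be a local realization on a set containing marked nodes $u,v$ and their witnesses.*

1) *There is a unique $\sigma_u\in\Gamma$ with $\|\sigma_u^{-1}y_u-x_u\|\le\epsilon$, and $\sigma_u^{-1}y_u=O_u\psi(y_u)$.*
2) *If $u,v$ are adjacent, and are either separated or in the same chamber, then $\sigma_u=\sigma_v$.*

*Proof:* For existence in 1), compactness reduces the claim to showing $y_u\in\Gamma x_u$ when $\delta=0$. In that case each witness edge $ww'$ is a diameter of $\Omega$, so $y_w$ is a corner. The $2^d$ distances from $x_u$ to the corners are distinct. They are therefore exactly the distances from $y_u$ to the corners.

For a point $z$, these distances determine $\|z\|$ and the law of $\langle z,c\rangle$ for a uniform corner $c$. The characteristic function $\prod_i\cos(sz_i)$ then determines $\psi(z)$. Hence $y_u\in\Gamma x_u$. The rest of 1) holds because the $\epsilon$–ball about $x_u$ lies within one chamber.

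For 2), the known distance gives $\langle y_u,y_v\rangle=\langle x_u,x_v\rangle+O(\epsilon)$. Thus

$$\langle x_u,\sigma_u^{-1}\sigma_vx_v-x_v\rangle=O(\epsilon).$$

This settles the separated case. For points of $\Omega_\gamma$ in the same chamber and $\sigma\ne I$, the rearrangement inequality gives $\langle x_u,\sigma x_v\rangle<\langle x_u,x_v\rangle$. The gap is uniform by compactness. ∎

**Proposition 12.** *The constants $m$ and $C_1$ can be chosen so that every fixed $S_0\subseteq T$ of size $b\ge1$ satisfies*

$$\Pr(S=S_0)\le3(2C_0)^{-b}.$$

*Proof:* Call a test *regular* if its nodes lie in $\Omega_\gamma$ and its probe is separated from each base node. Call it *good* if it is regular and all its nodes are marked.

*Step 1: Half of the tests are good.* For large $N$, a test is irregular with probability at most $\alpha(\gamma)$, where $\alpha(\gamma)\to0$ as $\gamma\to0$. By (T2), any $b/4$ tests include $b/(4q\Lambda)$ disjoint ones. So the probability that $S_0$ has at least $b/4$ irregular tests is at most

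$$2^b\alpha(\gamma)^{b/(4q\Lambda)}.\tag{7}$$

Suppose that at least $b/4$ tests of $S_0$ contain a node lacking a witness. Then some set $U$ of at least $b/(2^{d+2}\Lambda)$ nodes lacks witnesses for the same corner. Each of the $m|U|$ edges in (T3) would supply one, independently, with probability at least some $p(\delta)>0$. This event therefore has probability at most

$$2^{d+(q+1)b}(1-p(\delta))^{mb/(2^{d+2}\Lambda)}.\tag{8}$$

For the remaining steps, assume that $S=S_0$ and that $S$ has at least $b/2$ good tests.

*Step 2: A space of small dimension.* Since $\mathcal K^*$ is closed, $S$ is free over $A$. By Proposition 2 and (T1), its base nodes split into at most $(d+3)b/K$ pieces, each a clique of $\mathcal K^*$. Subdivide the pieces by chamber, breaking ties by a fixed rule. Let $\mathcal Z$ be the space of maps from these nodes to $\mathbb R^{d+1}$ that are affine on each subpiece. It depends only on $S_0$ and the positions of the base nodes, and

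$$\dim\mathcal Z\le(d+1)^2(d+3)|\Gamma|b/K\le b/(8d).\tag{9}$$

In each subpiece choose $d+1$ marked *reference* nodes, or all the marked nodes if there are fewer. Define a linear map $\mathsf L$ into $\mathcal Z$ as follows. For a vector $\xi=(\xi_0;(\xi_u;\xi'_u)_{u\in V})$ indexed like $\phi$, set

$$(\mathsf L\xi)_u=\big(O_u\xi_u;\ \xi'_u-\|x_u\|^2\xi_0\big)$$

at the reference nodes, and extend affinely by a fixed linear rule. At marked nodes, the coefficients are bounded by $N^{O(1)}$.

For a good test $t$, let $X_t$ contain its nodes, the references of the subpieces meeting $F_t$, and the witnesses of all these nodes. Then $|X_t|\le\ell$, and $\Psi_t=\Phi_t\circ\mathsf L$ involves only coordinates in $X_t$.

Let $y$ be a local realization on $X_t$, and put $z=\sigma_t^{-1}y$. By Proposition 11, every base node and each of its references has the same group element $\sigma_t$. So $\mathsf L\phi(y)$ agrees with $\hat z$ at these references. A base node and its references form a clique, on which $\hat z$ is affine. Hence $\Psi_t\phi(y)=\Phi_t(\hat z)$. Put $a_t=(-2x_t;1)$. Since $\|z_t-x_t\|\le\epsilon$, Proposition 8 gives

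$$\|(\Psi_t\phi(y))a_t\|\le2\epsilon\|\Psi_t\phi(y)\|.\tag{10}$$

*Step 3: Gaussian rounding.* Each good $t\in S$ is unsolved. So some $(M^t,\lambda^t)\in\mathcal F(2\tau)$ satisfies (2) for a pair in $F_t$. Let $\xi$ be a centered Gaussian vector whose covariance is $2\tau I$ plus the average of the $M^t$.

On $X_t$, each of these feasible points is within $2\tau$ of the moments of a distribution of local realizations. For the point $(M^t,\lambda^t)$, (2) and Proposition 8 show that this distribution has $\mathbb E\|\Psi_t\phi(y)\|^2\ge N^{-O(1)}$. Averaging loses a factor of at most $n\le N$, and all approximation errors are at most $\tau N^{O(1)}$. For $C_1$ large enough, (10) therefore gives

$$\mathbb E\|\Psi_t\xi\|^2>0,\qquad \mathbb E\|(\Psi_t\xi)a_t\|^2\le5\epsilon^2\,\mathbb E\|\Psi_t\xi\|^2.$$

Some entry of $\Psi_t\xi$ carries at least a $1/(q(d+1))$ fraction of the total variance. With probability at least $3/4$, its absolute value exceeds $0.3$ standard deviations. Together with Markov's inequality, this shows that $\zeta=\mathsf L\xi$ satisfies

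$$\Phi_t(\zeta)\ne0,\qquad\|\Phi_t(\zeta)a_t\|\le C\epsilon\|\Phi_t(\zeta)\|\tag{11}$$

with probability at least $1/2$. Thus a single $\zeta\in\mathcal Z$ satisfies (11) for at least $b/4$ tests of $S_0$.

*Step 4: Such a $\zeta$ rarely exists.* Condition only on the positions of the base nodes. This fixes $\mathcal Z$ and the maps $\Phi_t$, while the probes remain independent. Divide $\Omega$ into $R=O(\epsilon^{-d})$ cells of diameter at most $\epsilon$. Replacing $x_t$ by the center of its cell changes only the constant in (11).

Fix $\zeta$, and let $(h;h_0)$ be the longest row of $\Phi_t(\zeta)$. Then (11) requires

$$|h_0-2\langle h,x_t\rangle|=O(\epsilon)\|(h;h_0)\|.$$

For small $\epsilon$, this forces $|h_0|=O(\|h\|)$ and confines $x_t$ to a slab of width $O(\epsilon)$. By (9), Proposition 9 applies with $s=\lceil b/4\rceil$ and $\beta=O(\epsilon)$. A union bound over the choice of tests gives probability at most

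$$2^b(C\sqrt\epsilon)^{b/4}.\tag{12}$$

The constants $C_0$ and $\Lambda$ do not depend on $m$. Choose $\gamma$ so that (7) is at most $(2C_0)^{-b}$. Next choose $\epsilon$ so that the same holds for (12) and Proposition 11 applies. That proposition fixes $\delta$. Finally, choose $m$ so that (8) is at most $(2C_0)^{-b}$. ∎

By Propositions 7, 10 and 12, a stage fails with probability at most

$$O(n^{-4})+\sum_{b>4\log_2n}3C_0^b(2C_0)^{-b}=O(n^{-4}).$$

Sum over the stages and apply Proposition 1. The assumption that $n$ is large is enforced by $n>k\ge C_d$. We arrive at our main result.

**Theorem 1.** *For every $d\ge2$, there are a constant $C_d$ and a randomized algorithm with the following property. Let $G$ be any $k$–connected graph with $n$ nodes and maximum degree at most $\Delta$, where $\Delta\ge16$ and*

$$k\ge C_d\log\log\Delta.$$

*Let the positions be independent and uniform on $[-1,1]^d\cap N^{-1}\mathbb Z^d$, where $N\ge2^{n^2}$. Given $G$, $N$ and the exact squared edge lengths, the algorithm outputs all squared distances exactly, with probability at least $1-1/n$. Its running time is bounded by a polynomial in $n$ and $\log N$ that depends only on $d$.*

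## V. Comparison with the SDP Relaxations

Without anchors, the feasible points of the Biswas–Ye relaxation are the Gram matrices of the realizations of $G$ in all dimensions. Trace regularization minimizes $\sum_v\|y_v\|^2$ over these realizations.

**Theorem 2.** *There is a $c_d>0$ such that the following holds whenever $2\le k\le c_d\log n/\log\log n$ and $3k$ divides $n$. There is a $k$–connected graph with $n$ nodes and maximum degree at most $k+2$ such that, with probability $1-o(1)$ over the positions in Theorem 1, some realization has smaller trace than every configuration congruent to $x$. In particular, the relaxation does not determine $x$, and no trace minimizer recovers it.*

*Proof:* Take a $k$–connected Harary graph on $n/3$ nodes, with maximum degree at most $k+1$. Split its nodes into sets $\{p_1,\dots,p_k\}$. To each set attach a copy of $K_{k,k}$, with sides $\{a_i\}$ and $\{b_j\}$, by the edges $p_ia_i$. Deleting fewer than $k$ nodes leaves the Harary graph and every copy connected, and leaves an edge of every matching. So the graph is $k$–connected.

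Let $\sigma=c/\sqrt k$ for a small constant $c$. In a given copy, with probability $k^{-O(k)}$, all $p_i$, $a_i$ and $b_j$ lie within $\sigma$ of $0$, $e_1/4$ and $e_1$, respectively. The copies are independent. Thus, with probability $1-o(1)$, some copy has this form and the centroid satisfies $\|\bar x\|\le\sigma$.

We move only the $a_i$ and $b_j$ of that copy. Let $f_0,\dots,f_k$ be orthonormal vectors orthogonal to $\mathbb R^d$. Put $l_i=\|x_{a_i}-x_{p_i}\|$ and

$$y_{a_i}=x_{p_i}+l_if_i,\qquad y_{b_j}=\sum_{i=0}^kc_{ij}f_i,$$

where, for $i\ge1$,

$$c_{ij}=\frac{1/2+l_i^2+\|x_{p_i}\|^2-\|x_{a_i}-x_{b_j}\|^2}{2l_i}=O(\sigma).$$

For small $c$, we can choose $c_{0j}$ so that $\|y_{b_j}\|^2=1/2$. All edge lengths are then preserved, while

$$\sum_v\|y_v-\bar x\|^2-\sum_v\|x_v-\bar x\|^2=k\big(-1/2+O(\sigma)\big)<0.$$

The second sum is the least trace of any configuration congruent to $x$. ∎

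Once $k$ exceeds a constant depending on $d$, Theorem 1 applies to these same graphs.

## VI. Conclusion

We showed that, at random high–precision positions in a cube, connectivity of order $\log\log\Delta$ suffices for exact localization in polynomial time. This includes networks with $O(n)$ measurements on which the standard SDP relaxations fail, and so answers the question of [1] for this model.

The constants and the degree of the polynomial are very large, and we do not treat noisy measurements. We also prove no new guarantee for the Schatten regularization itself. The dependence on $\Delta$ enters only through Proposition 3. It remains open whether it can be removed, and whether every generically globally rigid graph can be localized efficiently at random positions.

## Appendix: Proof of Proposition 3

The argument follows [28], which builds on Pyber, Rödl and Szemerédi [29]. Constants in this appendix depend on $D$.

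If there are $D$ parallel edges or a copy of $K_{D,D}$, exhaustive search finds the required subgraph. Otherwise, losing a constant factor in the degree, pass to a simple bipartite graph $(X,Y)$ with $|X|\ge|Y|$ and all $X$–degrees equal to some $\delta$. Call a nonempty bipartite graph an *$(s,\lambda,M)$–graph* if its $X$–degrees equal $s$, its $Y$–degrees are at most $M$, and $M|Y|\le\lambda s|X|$.

*Step 1.* Let $t_1$ be the maximum, over nonempty $X'\subseteq X$, of $|X'|$ divided by its number of neighbors. By Hall's theorem, we can choose one edge at each node of $X$ so that each node of $Y$ receives at most $2t_1$. Delete these edges and repeat. This gives $1\le t_1\le\dots\le t_\delta\le\Delta$, all computable by flows.

Restrict the edges chosen in rounds $i,\dots,i+s-1$ to the maximizing set of round $i$ and its neighbors in that round. The result is an

$$(s,\ 2t_{i+s-1}/t_i,\ 2st_{i+s-1})\text{–graph with }|X|\ge|Y|.\tag{13}$$

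*Step 2.* An $(s,4,M)$–graph with $s=18D$ and $|X|\ge|Y|$ suffices. Call $y$ *full* once it has at least $s$ selected edges. Go through $X$, and select $s/2$ edges from the current node to non–full nodes whenever possible. All selected degrees are at most $2s$.

If half of $X$ succeeds, then at least $s|Y|/4$ edges are selected. Otherwise, at least $s|X|/4$ edges meet full nodes, so at least $|Y|/16$ nodes are full. Either way, the number $e$ of selected edges is at least $s|Y|/16$. They span at most $2e/s+|Y|\le e/D$ nodes. Repeatedly deleting nodes of degree below $D$ leaves the required subgraph.

Thus we are done whenever $t_{i+18D}\le2t_i$ for some $i$. From now on, let $s$ be a large constant. An $(s,s^{10},M)$–graph with $M\ge s^{11}$ also suffices, because its $s$ ratios $t_i$ all lie in $[M/s^{11},M]$.

*Step 3.* We may assume that $t_i$ doubles every $18D$ rounds, so it exceeds any prescribed constant after $O(1)$ rounds. Put $\theta=1/(6sD)$. If $c(D)$ is large enough, then $\log t_i$ grows by a factor of at most $1+\theta/2$ over some later window of $sD$ rounds. By (13), we obtain an $(sD,M_0^\theta/(2D),M_0)$–graph with $M_0$ as large as required.

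Call two nodes of $Y$ *partners* if they have at least $M_0^{1-1/(2D)}$ common neighbors. Each $y$ has at most $sDM_0^{1/(2D)}$ partners. Since there is no $K_{D,D}$, only $O(\sqrt{M_0})$ nodes of $X$ are adjacent to $D$ of them. Deleting these nodes for every $y$ removes at most half of $X$.

Each remaining node has $s$ neighbors no two of which are partners. Keep only those edges. We obtain an $(s,M_0^\theta,M_0)$–graph in which all codegrees in $Y$ are at most $M_0^{1-1/(2D)}$.

*Step 4.* Consider an $(s,\lambda,M)$–graph with $e$ edges, $\lambda>s^{10}$, and codegrees at most $M\lambda^{-s}$. Let $p_y$ be the least power of two that is at least $\max\{\deg(y)/M,1/\lambda\}$. Then $\sum_yp_y\le4e/M$. The products $\prod_{y\sim x}p_y$ take at most $J=2s\log_2\lambda$ values. Keep the nodes $x$ with the most common value $\pi\ge\lambda^{-s}$.

Sample each $y$ with probability $p_y$, obtaining $Y'$. Let $x$ survive if all its neighbors are sampled. Given that $x$ survives, each neighbor $y$ has on average at most

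$$sM\lambda^{-s}+\deg(y)\pi/p_y\le2sM\pi$$

surviving neighbors. Discard $x$ if one of these counts exceeds $M'=4s^2M\pi$. By Markov's inequality, this has conditional probability at most $1/2$. The number $e'$ of remaining edges therefore satisfies

$$\mathbb E\left[e'-\frac{M'|Y'|}{64s^2J}\right]\ge\frac{e\pi}{4J}.$$

The bracket is at most $e$, so it is positive with probability at least $\pi/(4J)$. This is inverse polynomial when $\lambda\le M_0^\theta$. Since $64s^2J\le\sqrt\lambda$, repeated trials give an $(s,\sqrt\lambda,M')$–graph with $M'\ge M\lambda^{-s}$.

Iterate from the graph of Step 3. Throughout,

$$M\lambda^{-s}\ge M_0^{1-3s\theta}=M_0^{1-1/(2D)},$$

so the codegree condition persists. We end with $\lambda\le s^{10}$ and $M\ge s^{11}$, and Step 2 completes the proof. ∎
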